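# A short proof of Major's tail estimate for the supremum of a class of sums of i.i.d. random variables

Claude

*Autonomous unpublished manuscript*

**Summary.** *Major proved that the supremum of the sums $\sum_{j=1}^n f(\xi_j)$ over an $L_1$-dense class of bounded, centred functions satisfies, above an explicit level, a Bennett type inequality, however small the variances are. We deduce this theorem, with explicit constants, from one estimate on the exponential moment of the supremum. That estimate is obtained by bounding a single finite sum from above and from below. Its proof uses the density property once and Jensen's inequality once, and it needs no induction, chaining or concentration inequality. The Gaussian extension of the theorem is derived from the same estimate.*

## 1. Introduction.

This paper gives a new, self-contained proof of the main theorem of Major's paper [9]. The theorem concerns the following classes of functions.

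**Definition of $L_1$-dense classes.** *A class $\mathcal F$ of real measurable functions on a measurable space $(X,\mathcal X)$ is $L_1$-dense with parameter $D$ and exponent $L$ if the following holds. For every probability measure $\nu$ on $(X,\mathcal X)$ and every $0<\varepsilon\le1$ one can select at most $D\varepsilon^{-L}$ elements of $\mathcal F$ so that each $f\in\mathcal F$ satisfies $\int|f-g|\,d\nu<\varepsilon$ with some selected $g$.*

The selected functions will be called an $\varepsilon$-net in $L_1(\nu)$. Throughout, $\xi_1,\dots,\xi_n$, $n\ge2$, are independent $X$-valued random variables with common distribution $\mu$, and
$$
T_n(f)=\sum_{j=1}^n f(\xi_j),\qquad S_n(f)=\frac{T_n(f)}{\sqrt n}.
$$
We consider functions such that
$$
\sup_{x\in X}|f(x)|\le1,\qquad \int f\,d\mu=0,\qquad \int f^2\,d\mu\le\sigma^2. \tag{1.1}
$$

**Theorem 1 (Major [9]).** *Let $\mathcal F$ be a countable $L_1$-dense class with parameter $D\ge1$ and exponent $L\ge1$ whose elements satisfy (1.1) with some $0\le\sigma\le1$. There are universal positive constants $C_1,\dots,C_5$, with $C_2<1$, such that*
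$$
P\Big(\sup_{f\in\mathcal F}|S_n(f)|\ge v\Big)\le C_1\exp\Big\{-C_2\sqrt n\,v\log\frac{v}{\sqrt n\,\sigma^2}\Big\}\quad\text{for all } v\ge u(\sigma), \tag{1.2}
$$
*where*

(a) $u(\sigma)=\frac{C_3}{\sqrt n}\big(L+\frac{\log D}{\log n}\big)$ *if* $\sigma^2\le n^{-200}$,

(b) $u(\sigma)=\frac{C_4}{\sqrt n}\Big(L\frac{\log n}{\log(\log n/(n\sigma^2))}+\log D\Big)$ *if* $n^{-200}<\sigma^2\le\frac{\log n}{8n}$,

(c) $u(\sigma)=\frac{C_5}{\sqrt n}(n\sigma^2+L\log n+\log D)$ *if* $\frac{\log n}{8n}<\sigma^2\le1$.

For $\sigma=0$ the right-hand side of (1.2) is read as zero. We shall obtain $C_1=2$, $C_2=\frac12$ and $C_3=C_4=C_5=10^4$. Any other value $C_2<1$ can be reached by enlarging the last three constants.

In [9] the theorem is accompanied by an estimate for lower levels, taken from [7]. It is not needed for Theorem 1, but I prove it too.

**Extension of Theorem 1 (Major [7], [9]).** *Under the hypotheses of Theorem 1, in case (c),*
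$$
P\Big(\sup_{f\in\mathcal F}|S_n(f)|\ge v\Big)\le Ce^{-\alpha v^2/\sigma^2}\quad\text{if }\ \bar u(\sigma)\le v\le\sqrt n\,\sigma^2, \tag{1.3}
$$
*where $\bar u(\sigma)=C_6\sigma\big(L^{3/4}\log^{1/2}\frac2\sigma+(\log D)^{3/4}\big)$, and $C$, $\alpha$, $C_6$ are universal positive constants.*

Both results rest on the following inequality, in which no cases are distinguished.

**Theorem 2.** *Let $\mathcal F$ be a countable subset of an $L_1$-dense class with parameter $D$ and exponent $L$, and let all $f\in\mathcal F$ satisfy (1.1) with some $0<\sigma\le1$. Then*
$$
E\sup_{f\in\mathcal F}e^{\lambda|T_n(f)|}\le 2D\sigma^{-4L}\exp\{4n\sigma^2e^\lambda\}\quad\text{for all }\lambda>0. \tag{1.4}
$$

Section 2 contains the elementary calculation that turns conditions (a)–(c) into one inequality. The three results are proved in Section 3, and Section 4 comments on the method. First I describe how the argument relates to earlier work.

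Major's proof occupies two papers. In [8] he treats very small functions. He starts on finite spaces, with an induction that doubles the size of the space and uses Hoeffding's inequality and a counting argument at each step. A dyadic decomposition of the functions and an approximation of general measures follow. In [9] this result is combined with a further covering argument and Bennett's inequality. All these steps are replaced here by the proof of Theorem 2.

The standard approach to such questions combines Talagrand's concentration inequality [12] with an entropy bound for $E\sup|T_n(f)|$, such as that of Giné and Koltchinskii [4]. These deeper tools are suited to case (c) and to the extension. But the entropy bound contains an additive term of order $L\log\frac2\sigma$, and in cases (a) and (b) this can exceed $\sqrt n\,u(\sigma)$ by an arbitrarily large factor.

The ingredients of the present proof have the following history.

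- An auxiliary sample much larger than the original one was used by Devroye [3].
- The closest method I know is Catoni's [1]. He attaches several auxiliary points to each observation, uses exchangeability within these groups to bound Laplace transforms, and obtains Vapnik–Červonenkis bounds for classification errors.
- The sum $Z$ in Section 3 is a Shtarkov sum [11]. Bounding such sums by covering numbers is customary in prediction theory, see [2], and Grünwald and Mehta [5] apply them to exponentially tilted distributions to get risk bounds.
- Jensen's inequality with one auxiliary copy of the sample was recently used for Bernstein type uniform bounds by Portier [10] and by Li, Han and Jun [6, Lemma 21].

The contribution of this paper is to combine these ideas so that they give (1.4), and with it the whole of Theorem 1. No result of the works cited is used in the proofs.

## 2. Discussion of the conditions (a), (b) and (c).

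For $\sigma>0$ and $v>0$ put
$$
t=\sqrt n\,v,\qquad \lambda=\log\frac{t}{n\sigma^2}. \tag{2.1}
$$
The right-hand side of (1.2) is then $C_1e^{-C_2\lambda t}$, while Theorem 2 and Markov's inequality will give the bound $2D\sigma^{-4L}e^{4t}e^{-\lambda t}$. The condition $v\ge u(\sigma)$ is needed only to make $\lambda$ positive and to absorb the factor $D\sigma^{-4L}e^{4t}$.

**Lemma 2.1.** *Let $D,L\ge1$, $0<\sigma\le1$, $C_3=C_4=C_5=K\ge200$ and $v\ge u(\sigma)$. Then $\lambda>0$, and*
$$
D\sigma^{-4L}e^{4t}\le e^{\delta\lambda t}\quad\text{with }\ \delta=\frac{404}K+\frac4{\log K}.
$$

*Proof.* We first check that in all three cases
$$
\lambda\ge\log K,\qquad t\ge\frac{KL}{200},\qquad \lambda t\ge\frac K2(L\log n+\log D). \tag{2.2}
$$

In case (a) we have $t\ge K(L+\frac{\log D}{\log n})\ge K$ and $n\sigma^2\le\frac1n$. Hence $\lambda\ge\log K+\log n$, and (2.2) follows.

In case (b) put $z=\frac{\log n}{n\sigma^2}$, so that $8\le z\le n^{200}$. Then $t\ge K(L\frac{\log n}{\log z}+\log D)\ge\frac{KL}{200}$, and $e^\lambda\ge\frac{Kz}{\log z}\ge K\sqrt z$. Thus $\lambda\ge\log K+\frac12\log z$, and (2.2) follows again.

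In case (c) the inequality $t\ge Kn\sigma^2$ gives $\lambda\ge\log K\ge1$. The other two relations follow from $t\ge K(L\log n+\log D)\ge KL\log2$.

By (2.2) we have $t\ge1$, so $\sigma^{-2}=ne^\lambda/t\le ne^\lambda$. Therefore, using (2.2) once more,
$$
\log\big(D\sigma^{-4L}e^{4t}\big)\le(\log D+2L\log n)+2L\lambda+4t\le\Big(\frac4K+\frac{400}K+\frac4{\log K}\Big)\lambda t. \qquad\square
$$

## 3. Proof of the theorems and of the extension.

If $f$ satisfies (1.1), then $\int|f|^r\,d\mu\le\sigma^2$ for all $r\ge2$. So the exponential series gives
$$
\int e^{\lambda f}\,d\mu\le1+\sigma^2(e^\lambda-1-\lambda)\le1+\sigma^2e^\lambda\quad\text{for all }\lambda>0. \tag{3.1}
$$

*Proof of Theorem 2.* Choose an integer $M$ with $\sigma^{-2}\le M\le2\sigma^{-2}$. Extend the sample to an array $\xi_{j,l}$, $1\le j\le n$, $1\le l\le M$, of independent $\mu$-distributed random variables with first column $\xi_{j,1}=\xi_j$. A vector $\mathbf k=(k_1,\dots,k_n)\in\{1,\dots,M\}^n$ selects one entry from each row. For any real function $f$ on $X$ put
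$$
p_f(\mathbf k)=\prod_{j=1}^n\frac{e^{\lambda f(\xi_{j,k_j})}}{\sum_{l=1}^Me^{\lambda f(\xi_{j,l})}},\qquad\text{so that}\quad\sum_{\mathbf k}p_f(\mathbf k)=1.
$$
We estimate in two ways the random variable
$$
Z=\sum_{\mathbf k}\ \sup_{f\in\mathcal F}p_f(\mathbf k).
$$

*The upper bound.* Fix the values of the array, and let $\nu$ be the empirical distribution of its $nM$ entries. Take a $\sigma^4$-net $\mathcal N$ in $L_1(\nu)$, with at most $D\sigma^{-4L}$ elements, of the $L_1$-dense class containing $\mathcal F$. For each $f\in\mathcal F$ there is a $g\in\mathcal N$ for which the numbers $d_j=\sum_{l=1}^M|f(\xi_{j,l})-g(\xi_{j,l})|$ satisfy
$$
\sum_{j=1}^nd_j\le nM\sigma^4\le2n\sigma^2.
$$
When $f$ is replaced by $g$, the numerator and the denominator of the $j$-th fraction in $p_f(\mathbf k)$ each change by a factor between $e^{-\lambda d_j}$ and $e^{\lambda d_j}$. Hence $p_f(\mathbf k)\le e^{4\lambda n\sigma^2}p_g(\mathbf k)$ for all $\mathbf k$, and
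$$
Z\le e^{4\lambda n\sigma^2}\sum_{g\in\mathcal N}\sum_{\mathbf k}p_g(\mathbf k)\le D\sigma^{-4L}e^{4\lambda n\sigma^2}. \tag{3.2}
$$
This holds for every value of the array, so no measurable choice of $\mathcal N$ is required.

*The lower bound.* Permuting the entries within the rows does not change the distribution of the array. Hence the $M^n$ terms of $Z$ have the same expectation. Taking the term $\mathbf k=(1,\dots,1)$ we get
$$
EZ=E\sup_{f\in\mathcal F}\frac{e^{\lambda T_n(f)}}{Y(f)},\qquad\text{where}\quad Y(f)=\prod_{j=1}^n\Big(\frac1M\sum_{l=1}^Me^{\lambda f(\xi_{j,l})}\Big).
$$
Let $E'$ denote integration over the columns $l\ge2$ with the first column held fixed. The rows are independent, so (3.1) and $\frac1M\le\sigma^2$ imply, for all $f\in\mathcal F$,
$$
E'Y(f)\le\Big(\frac{e^\lambda}M+\int e^{\lambda f}\,d\mu\Big)^n\le(1+2\sigma^2e^\lambda)^n\le\exp\{2n\sigma^2e^\lambda\}.
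$$
By Jensen's inequality $E'\frac1{Y(f)}\ge\frac1{E'Y(f)}$. Since $T_n(f)$ depends only on the first column,
$$
EZ\ge E\sup_{f\in\mathcal F}\Big(e^{\lambda T_n(f)}E'\frac1{Y(f)}\Big)\ge\exp\{-2n\sigma^2e^\lambda\}\,E\sup_{f\in\mathcal F}e^{\lambda T_n(f)}. \tag{3.3}
$$

As $2\lambda\le e^\lambda$, relations (3.2) and (3.3) yield
$$
E\sup_{f\in\mathcal F}e^{\lambda T_n(f)}\le D\sigma^{-4L}\exp\{4n\sigma^2e^\lambda\}.
$$
Adding the same inequality for the class $-\mathcal F$ we obtain (1.4). $\square$

*Proof of Theorem 1.* If $\sigma=0$, then the countably many sums $S_n(f)$ all vanish almost surely, and (1.2) holds because $u(0)>0$.

Let $\sigma>0$, $C_3=C_4=C_5=K\ge200$ and $v\ge u(\sigma)$, and define $t$ and $\lambda$ by (2.1). Then $n\sigma^2e^\lambda=t$. Markov's inequality, Theorem 2 and Lemma 2.1 give
$$
P\Big(\sup_{f\in\mathcal F}|T_n(f)|\ge t\Big)\le2D\sigma^{-4L}e^{4t}e^{-\lambda t}\le2e^{-(1-\delta)\lambda t}.
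$$
For $K=10^4$ we have $\delta<\frac12$, so (1.2) holds with $C_1=2$ and $C_2=\frac12$. Since $\delta\to0$ as $K\to\infty$, every $C_2<1$ can be reached. $\square$

The extension follows by the classical chaining argument, with Theorem 2 applied to the last link of the chain.

*Proof of the extension.* Put $H=L\log\frac2\sigma+\log D$. We prove (1.3) with $C=3$ and $\alpha=200^{-2}$ whenever
$$
600\,\sigma\sqrt H\le v\le\sqrt n\,\sigma^2.
$$
This range contains the one required if $C_6=1800$. Indeed, $(\log D)^{1/2}\le1+(\log D)^{3/4}$ and $1\le2\log^{1/2}\frac2\sigma$, so $\sqrt H\le3\big(L^{3/4}\log^{1/2}\frac2\sigma+(\log D)^{3/4}\big)$.

Let $y=(\frac v{200\sigma})^2$, so that $8H\le y\le n\sigma^2/4$. Put $\sigma_k=2^{-k}\sigma$, and let $R\ge1$ be the largest integer with $n\sigma_R^2\ge y$. Then $n\sigma_R^2<4y$, and $\lambda_k=\sqrt{y/(n\sigma_k^2)}\le1$ for $0\le k\le R$. Note also that $\sigma_k^{-1}\le\sigma_{k+1}^{-1}\le(2/\sigma)^{k+1}$.

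For $1\le k\le R$ take a $\sigma_k^2$-net of $\mathcal F$ in $L_1(\mu)$ with at most $D\sigma_k^{-2L}$ elements. For $f\in\mathcal F$ let $\pi_kf$ be an element of this net with $\int|f-\pi_kf|\,d\mu<\sigma_k^2$. Put $\pi_0f=0$, $\pi_{R+1}f=f$, and
$$
\mathcal G_k=\Big\{\tfrac12(\pi_{k+1}f-\pi_kf)\colon\ f\in\mathcal F\Big\},\qquad0\le k\le R.
$$
Every $f\in\mathcal F$ equals $2(g_0+\dots+g_R)$ with some $g_k\in\mathcal G_k$. The functions $g\in\mathcal G_k$ satisfy (1.1) with $\sigma_k$ in place of $\sigma$. This is clear for $k=0$, and for $k\ge1$ we have $\int g^2\,d\mu\le\int|g|\,d\mu\le\sigma_k^2$. We show that
$$
E\sup_{g\in\mathcal G_k}e^{\lambda_k|T_n(g)|}\le2e^{8(k+1)H+44y}\le2e^{(k+45)y},\qquad0\le k\le R. \tag{3.4}
$$

If $k<R$, then $\mathcal G_k$ has at most $D^2\sigma_{k+1}^{-4L}\le e^{4(k+1)H}$ elements. Since $e^\lambda-1-\lambda\le\lambda^2$ for $0<\lambda\le1$, relation (3.1) gives $Ee^{\lambda_k|T_n(g)|}\le2e^{n\sigma_k^2\lambda_k^2}=2e^y$ for each of them. Summation yields (3.4).

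The class $\mathcal G_R$ is a subset of $\{\frac12(f-f')\colon f,f'\in\mathcal F\}$, which is $L_1$-dense with parameter $D^2$ and exponent $2L$. (The half differences of the elements of an $\varepsilon$-net of $\mathcal F$ form an $\varepsilon$-net for it.) So for $k=R$ Theorem 2 bounds the left-hand side of (3.4) by $2D^2\sigma_R^{-8L}e^{16ey}\le2e^{8(R+1)H+44y}$.

By (3.4) and Markov's inequality, outside an event of probability at most $\sum_{k\ge0}2e^{-(k+1)y}\le3e^{-y}$ we have $\lambda_k|T_n(g)|\le(2k+46)y$ for all $0\le k\le R$ and $g\in\mathcal G_k$. Outside this event
$$
\sup_{f\in\mathcal F}|S_n(f)|\le2\sigma\sqrt y\sum_{k=0}^\infty(2k+46)2^{-k}=192\,\sigma\sqrt y<v.
$$
This proves (1.3). $\square$

## 4. Some comments on the method.

In Section 4 of [9] Major explains why he abandoned symmetrization for this problem: random signs produce too little cancellation when the summands are mostly very small. The proof of Theorem 2 suggests that the obstacle is the number of columns. Random signs correspond to $M=2$. Each of the $n$ factors of $e^{\lambda T_n(f)}/Y(f)$ is at most $M$, so one observation can contribute at most $\log M$ to the exponent. In (1.2) an observation with $f(\xi_j)$ close to $1$ has to contribute an amount of order $\log\frac t{n\sigma^2}$, which may be as large as $\log\sigma^{-2}$. This leads to the choice $M\approx\sigma^{-2}$. The large array costs only the factor $D\sigma^{-4L}$, because the density property holds for all measures $\nu$.

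The same argument also gives the main theorem of [8], on which the original proof depended. There the functions satisfy $|f|\le1$ and $\int|f|\,d\mu\le\rho$ with $0<\rho\le n^{-200}$, and they need not be centred. The moment conditions in (1.1) entered the proof of Theorem 2 only through the bound $\int e^{\pm\lambda f}\,d\mu\le1+\sigma^2e^\lambda$. This bound now holds with $\sigma^2=\rho$, since $e^{\pm\lambda f}\le1+|f|e^\lambda$. The choice $e^\lambda=\frac1{n\rho}$ in (1.4) gives
$$
P\Big(\sup_{f\in\mathcal F}|T_n(f)|\ge t\Big)\le2e^4D\rho^{-2L}(n\rho)^t\quad\text{for all }t>0.
$$
For $t>41L$ we have $2e^4\le2^7\le\rho^{-0.035t}$, $\rho^{-2L}\le\rho^{-0.05t}$ and $n\rho\le\rho^{0.995}$. So the probability is at most $D\rho^{9t/10}$. This is Theorem 1 of [8], with the constant $\frac9{10}$ in the exponent in place of $\frac1{50}$.
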